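# The limits of plug-in specification tests in approximate Bayesian computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramírez-Hassan and Frazier test model specification by simulating at the posterior mean from approximate Bayesian computation. We study how far a test of this kind can be improved when the accept/reject algorithm uses a Euclidean distance. Their test can over-reject unless the tolerance is $o(n^{-1/2})$. Under regularity conditions, a new statistic computed from the same simulations controls size for any tolerance that is $o(n^{-1/4})$. For deterministic tolerances strictly between these two orders, we prove a matching lower bound in linear Gaussian models. It covers every test that sees the simulator only through the posterior mean and simulations at that point.

Let $\kappa$ be the condition number of the covariance of the summaries, and suppose the summaries outnumber the parameters by at least two. As the level tends to zero, the best such test needs, in the worst case, $(1+\kappa)^2/(4\kappa)$ times the sample size of the chi-squared test that knows the Jacobian. At a fixed level the factor has order $\kappa$. With exactly one surplus summary, nothing is lost.

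## 1 Introduction

Approximate Bayesian computation replaces the likelihood by a comparison of observed and simulated summary statistics. When there are more summaries than parameters, the part of the observed summary that the fitted model cannot reproduce carries information about misspecification. Frazier et al. (2020) show that misspecification can seriously distort the resulting inference, so this information is worth extracting.

Most available diagnostics are calibrated on pseudo-observed data sets; see Lemaire et al. (2016), Frazier et al. (2020) and Le Mailloux et al. (2025). Ramírez-Hassan and Frazier (2022) avoid that step. They simulate at the posterior mean, standardize the difference between observed and simulated summaries, and use a chi-squared critical value, much as in Gouriéroux et al. (1993). Their procedure takes only a point estimate from the inference algorithm and needs no derivatives. We call tests with this structure *plug-in tests*.

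The chi-squared calibration requires an efficient estimator. Li and Fearnhead (2018a) and Frazier et al. (2018) show that the posterior mean is in general inefficient unless the tolerance is $o(n^{-1/2})$ or the distance is matched to the covariance of the summaries. The classical remedies for an inefficient estimator use the Jacobian of the moments (Hansen, 1982; Newey, 1985; Jagannathan and Wang, 1996). Regression adjustment extracts similar information from the stored simulations (Li and Fearnhead, 2018b). None of these is a plug-in test, and we know of no earlier bound on what plug-in tests can achieve.

We first construct a plug-in test that is valid for small, intermediate and large tolerances. At a large tolerance its validity reduces to a Cauchy–Schwarz bound that Drton and Xiao (2016, Proposition 3.6) use for singular Wald tests. At intermediate tolerances the limiting residual is a nonlinear function of the data, and we need a new inequality for Gaussian measures reweighted on a ball.

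Our main result is that, at large deterministic tolerances, this test cannot be substantially improved. With one surplus summary it matches the chi-squared test that knows the Jacobian. With two or more, every valid plug-in test suffers a worst-case loss whose small-level limit is exactly the Kantorovich constant. This constant is familiar as the worst-case inefficiency of least squares (Bloomfield and Watson, 1975). Here it constrains all plug-in tests, even those given the true covariance and unlimited simulations at the posterior mean.

## 2 Plug-in tests in approximate Bayesian computation

Let $y$ be a sample of size $n$, and let $\{P_\theta:\theta\in\Theta\subset\mathbb R^k\}$ be a model with prior density $\pi$. The summary $\eta$ has dimension $k_\eta=k+q$, where $k,q\ge1$. For $z\sim P_\theta$, the probability limit of $\eta(z)$ is $b(\theta)$. The null hypothesis is that $\eta(y)$ converges to $b(\theta_0)$ for some $\theta_0$. Write $B=\nabla b(\theta_0)$, and let $V$ be the limiting covariance of
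$$Z_n=n^{1/2}\{\eta(y)-b(\theta_0)\}.$$

The accept/reject algorithm draws $\theta\sim\pi$ and $z\sim P_\theta$, and keeps $\theta$ if $|\eta(z)-\eta(y)|\le\epsilon_n$. The norm is Euclidean; a fixed weighting matrix can be absorbed into $\eta$. Let $\hat\theta$ be the mean of the resulting posterior, and put $c_n=n^{1/2}\epsilon_n$. Small tolerances are costly, since $c_n\to0$ forces an acceptance probability of $o(n^{-k/2})$ (Li and Fearnhead, 2018a, Theorem 2).

Let $\hat\eta(z)$ be the average summary of data sets simulated at $\hat\theta$, and let $\hat V$ estimate $V$. The statistic of Ramírez-Hassan and Frazier is
$$\mathcal J_n=R_n^\top\hat V^{-1}R_n,\qquad R_n=n^{1/2}\{\eta(y)-\hat\eta(z)\}.$$

Our benchmark is a test that knows $B$. Let $L$ be the $q$-dimensional orthogonal complement of the range of $B$, and let $P$ be the orthogonal projection on $L$. Put $\Sigma=PVP$, with Moore–Penrose inverse $\Sigma^+$, and define
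$$J_L(x)=\min_w\,(x-Bw)^\top V^{-1}(x-Bw)=x^\top\Sigma^+x .$$
Under a local alternative, $Z_n$ converges in law to $Z\sim N(\lambda,V)$, and the null hypothesis corresponds to $\lambda=0$. The oracle statistic $\mathcal J_n^*=J_L(Z_n)$ then has a limiting $\chi^2_q$ law with noncentrality $J_L(\lambda)$.

Theorem 1 of Ramírez-Hassan and Frazier (2022) asserts a $\chi^2_q$ null limit for $\mathcal J_n$. The next result shows that this needs a further restriction. The assumptions and all proofs are in the Appendix.

**Proposition 1.** *Suppose Assumptions 1–3 hold with $\lambda=0$, and $c_n\to c\in(0,\infty]$ in probability. If $V$ maps the range of $B$ into itself, then $\mathcal J_n$ converges in law to $\chi^2_q$. Otherwise, for every $\alpha\in(0,1)$,*
$$\liminf_n\ \mathrm{pr}\{\mathcal J_n>\chi^2_q(1-\alpha)\}>\alpha .$$

The proof in the 2022 preprint uses a generalized least squares expansion of $\hat\theta$. The result it invokes, Theorem 4 of Frazier et al. (2018), gives an ordinary least squares expansion. The case $c=\infty$ of Proposition 1 is essentially a consequence of that theorem.

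## 3 A test for small and large tolerances

Let $\|\cdot\|$ be the spectral norm, and define
$$\kappa=\|V\|\,\|V^{-1}\|,\qquad K=\frac{(1+\kappa)^2}{4\kappa},\qquad S(r)=\frac{|r|^4}{r^\top Vr},\qquad S(0)=0 .$$
We propose rejecting when $\mathcal T_n>\chi^2_q(1-\alpha)$, where
$$\mathcal T_n=\max\left\{\frac{|R_n|^4}{R_n^\top\hat VR_n},\ \ \mathcal J_n-n\epsilon_n^2\|\hat V^{-1}\|\right\}.$$
The first term is the squared $t$-ratio of the residual in its own direction. The second recovers $\mathcal J_n$ when the tolerance is small. No additional simulation is needed.

**Theorem 1.** *Suppose Assumptions 1–3 hold, so that the tolerance may depend on the data and is $o_P(n^{-1/4})$. Then*
$$K^{-1}\mathcal J_n^*+o_P(1)\le\mathcal T_n\le\mathcal J_n^*+o_P(1),\qquad \mathcal J_n^*+o_P(1)\le\mathcal J_n\le K\mathcal J_n^*+o_P(1).$$
*Moreover, $\mathcal T_n=\mathcal J_n^*+o_P(1)$ in each of the following cases:*

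*(i) $c_n\to0$ in probability;*

*(ii) $\kappa=1$;*

*(iii) $q=1$ and $c_n\to\infty$ in probability.*

**Corollary 1.** *Under Assumptions 1–3 with $\lambda=0$, the test based on $\mathcal T_n$ has asymptotic size at most $\alpha$. Its power tends to one if $\eta(y)$ converges in probability to a point at positive distance from $b(\Theta)$, provided $\hat\theta\in\Theta$, $\hat\eta(z)=b(\hat\theta)+o_P(1)$ and $\hat V=O_P(1)$.*

Theorem 1 allows $\mathcal T_n$ to fall short of the oracle statistic by the factor $K$. We next ask whether another plug-in test can avoid this loss.

## 4 Lower bounds for plug-in tests

Throughout this section the tolerance is deterministic and satisfies
$$n^{1/2}\epsilon_n\to\infty,\qquad n^{1/4}\epsilon_n\to0. \tag{1}$$

Fix a positive definite $V$, and consider the following family $\mathcal G(V)$ of linear Gaussian models. The prior is uniform on $\Theta=[-2,2]^k$, the summary is the sample mean, and observations are independent, with
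$$z_j\sim N\{\mu+B(\theta-\theta_0),V\},\qquad y_j\sim N(\mu+n^{-1/2}\lambda,V).$$
The family is indexed by $\theta_0\in(-1,1)^k$, $\mu\in(-1,1)^{k_\eta}$ and matrices $B$ with orthonormal columns. Every member satisfies Assumptions 1–3, with $\hat V=V$ and a diverging number of simulations at $\hat\theta$.

A *plug-in test* is any sequence of possibly randomized tests computed from $y$, the exact posterior mean $\hat\theta$, and any number of data sets simulated at $\hat\theta$. It may depend on $n$, $V$, $\epsilon_n$ and the prior. It has *level* $\alpha$ if, for each member of $\mathcal G(V)$, the upper limit of its rejection probability at $\lambda=0$ is at most $\alpha$. No uniformity is required. Tests that use the stored simulations, or that simulate at other parameter values, fall outside this class.

Let $\Lambda^*(\alpha,\beta)$ be the infimum of those $\Lambda$ for which some plug-in test of level $\alpha$ has lower limiting power at least $\beta$, in every member of $\mathcal G(V)$, whenever $J_L(\lambda)\ge\Lambda$. Let $\Lambda^\circ(\alpha,\beta)$ be the noncentrality at which the oracle test has power $\beta$. For a given departure from the model, noncentrality is proportional to $n$. Hence $\Lambda^*/\Lambda^\circ$ is a ratio of sample sizes.

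When $q=1$, Theorem 1 gives $\Lambda^*\le\Lambda^\circ$ for every $V$. One more summary changes the answer.

**Theorem 2.** *Let $q\ge2$ and suppose (1) holds. For every positive definite $V$, the following hold in $\mathcal G(V)$.*

*(i) For every $\beta\in(0,1)$,*
$$\lim_{\alpha\to0}\frac{\Lambda^*(\alpha,\beta)}{\Lambda^\circ(\alpha,\beta)}=\frac{(1+\kappa)^2}{4\kappa}.$$

*(ii) For $0<\alpha<\beta<1$,*
$$C_1\kappa\le\Lambda^*(\alpha,\beta)\le C_2\kappa,$$
*where $C_1>0$ depends only on $(\alpha,\beta)$, and $C_2$ only on $(\alpha,\beta,q)$.*

*In both parts the upper bound is attained by $\mathcal T_n$.*

At small levels, $\mathcal T_n$ is also nearly optimal away from the worst case. By a *mixture* we mean a distribution of $(L,\lambda)$ under which $L$ has a density with respect to the uniform law on $q$-dimensional subspaces. We complete it by drawing $B$ uniformly among orthonormal bases of $L^\perp$, and drawing $(\theta_0,\mu)$ uniformly and independently. The conditional law of $\lambda$ given $L$ is unrestricted.

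**Theorem 3.** *Suppose (1) holds, and put $\ell=\log(1/\alpha)$. There are constants $C$ and $\alpha_0>0$, depending only on $(V,k,q)$, with the following property. For $\alpha<\alpha_0$, every plug-in test of level $\alpha$ in $\mathcal G(V)$, and every mixture in which the density of $L$ is at most $D$,*
$$\limsup_n\ (\text{average power})\le \mathrm{pr}\{S(PZ)>\chi^2_q(1-\alpha)\}+C\left(\frac D\ell+\frac{\log\ell}{\ell^{1/2}}\right).$$
*The probability on the right is the limiting average power of $\mathcal T_n$ under the mixture.*

Thus, as $\alpha\to0$, no plug-in test gains average power over $\mathcal T_n$ on any fixed neighbourhood of any Jacobian, even if it is designed for the alternatives in question. The remainder decays slowly, so Theorem 2(ii) is the relevant statement at conventional levels. We make no optimality claim for tolerances of exact order $n^{-1/2}$.

## 5 Two normal examples

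### 5.1 One surplus summary

Let $V=\mathrm{diag}(1,\kappa)$ and $B=2^{-1/2}(1,1)^\top$, with a tolerance satisfying (1). Under the null hypothesis, the limiting residual lies along $2^{-1/2}(1,-1)^\top$ and has variance $(1+\kappa)/2$. Hence $\mathcal J_n$ converges to $K\chi^2_1$, so the upper bound on $\mathcal J_n$ in Theorem 1 is attained. Table 1 evaluates the limiting sizes. Here $\mathcal T_n$ has the oracle power.

*Table 1: Limiting size at nominal level 0.05*

| $\kappa$ | 1 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| $K$ | 1.00 | 1.56 | 2.78 | 6.76 | 25.50 |
| Size of $\mathcal J_n$ | 0.05 | 0.12 | 0.24 | 0.45 | 0.70 |
| Size of $\mathcal T_n$ | 0.05 | 0.05 | 0.05 | 0.05 | 0.05 |

### 5.2 Two surplus summaries

Now let $k=1$ and $V=\mathrm{diag}(1,\kappa,1)$, and suppose the residual is $r=s(1,1,0)^\top$. It is orthogonal to $B$, but no longer determines the range of $B$. If $B=(0,0,1)^\top$, the oracle statistic is $s^2(1+1/\kappa)$. If $B=2^{-1/2}(1,-1,0)^\top$, it is $4s^2/(1+\kappa)=S(r)$, which is $K$ times smaller. A valid plug-in test must allow for the second model even when the first is true. This ambiguity drives Theorems 2 and 3.

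## References

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika*, 62, 121–128.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, 3, 209–218.

Bogachev, V. I. (2010). *Differentiable Measures and the Malliavin Calculus*. American Mathematical Society.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli*, 22, 38–59.

Frazier, D. T., Martin, G. M., Robert, C. P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika*, 105, 593–607.

Frazier, D. T., Robert, C. P. and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. *Journal of the Royal Statistical Society B*, 82, 421–444.

Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics*, 8, S85–S118.

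Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, 50, 1029–1054.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36, 369–401.

Jagannathan, R. and Wang, Z. (1996). The conditional CAPM and the cross-section of expected returns. *Journal of Finance*, 51, 3–53.

Le Mailloux, G., Bastide, P., Marin, J.-M. and Estoup, A. (2025). Goodness of fit for Bayesian generative models with applications in population genetics. arXiv:2501.17107.

Lemaire, L., Jay, F., Lee, I.-H., Csilléry, K. and Blum, M. G. B. (2016). Goodness-of-fit statistics for approximate Bayesian computation. arXiv:1601.04096.

Li, W. and Fearnhead, P. (2018a). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika*, 105, 285–299.

Li, W. and Fearnhead, P. (2018b). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika*, 105, 301–318.

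Newey, W. K. (1985). Generalized method of moments specification testing. *Journal of Econometrics*, 29, 229–256.

Ramírez-Hassan, A. and Frazier, D. T. (2022). Testing model specification in approximate Bayesian computation. arXiv preprint, October 2022.

## A Appendix

### A.1 Maintained assumptions

We write $\varphi_V$ for the $N(0,V)$ density, $\Phi$ for the standard normal distribution function, and $C$ for a positive constant that may change from line to line.

**Assumption 1.** The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The prior density is bounded, and is positive and Lipschitz near $\theta_0$. The map $b$ has a Lipschitz derivative near $\theta_0$, and $|b(\theta)-b(\theta_0)|\ge\gamma_0|\theta-\theta_0|$ on $\Theta$ for some $\gamma_0>0$.

**Assumption 2.** Under $P_\theta$, the vector $\xi=n^{1/2}\{\eta(z)-b(\theta)\}$ has a density satisfying $f_{n,\theta}(x)\le C(1+|x|)^{-k_\eta-k-2}$ for all $n$ and $\theta$. For a positive definite $V$, we have $f_{n,\theta_n}(x_n)\to\varphi_V(x)$ whenever $\theta_n\to\theta_0$ and $x_n\to x$.

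**Assumption 3.** The vector $Z_n$ converges in law to $N(\lambda,V)$, $\hat V=V+o_P(1)$, and $\hat\eta(z)=b(\hat\theta)+o_P(n^{-1/2})$. The tolerance is positive, may depend on $y$, and is $o_P(n^{-1/4})$.

Assumption 2 is a local limit condition of the kind used by Li and Fearnhead (2018a). It is stronger than a central limit theorem and excludes lattice-valued summaries.

### A.2 Proofs for Sections 2 and 3

For $x\in\mathbb R^{k_\eta}$, put $\rho=Px$ and let $X\sim N(\rho,\Sigma)$, a random vector in $L$. For $0<c<\infty$, define
$$f(s)=(c^2-s)_+^{k/2},\qquad a(x,c)=\frac{E\{Xf(|X|^2)\}}{E\{f(|X|^2)\}}.$$
Set $a(x,0)=0$ and $a(x,\infty)=\rho$, and let
$$g(x,c)=V\Sigma^+\{\rho-a(x,c)\}+a(x,c).$$
The bound $|a|\le c$ and dominated convergence show that $a$ and $g$ are continuous on $\mathbb R^{k_\eta}\times[0,\infty]$. Also $g(x,\infty)=Px$.

The first lemma is a version of the known expansions of the posterior mean (Li and Fearnhead, 2018a; Frazier et al., 2018) that is uniform in the tolerance.

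**Lemma 1.** *Under Assumptions 1–3, $R_n=g(Z_n,c_n)+o_P(1)$.*

*Proof.* After a linear change of parameter, we may assume $B^\top B=I$. The posterior mean of $w=n^{1/2}(\theta-\theta_0)$ is a nonrandom function $\bar w_n(Z_n,c_n)$. We show that
$$x_n-B\bar w_n(x_n,c_n)\to g(x,c) \tag{2}$$
along any nonrandom sequences, or subsequences, with $x_n\to x$, $c_n\to c\in[0,\infty]$ and $c_n=o(n^{1/4})$.

This suffices. By continuity and compactness, (2) gives uniform approximation over bounded $x$ and $c\le\delta_nn^{1/4}$, for any $\delta_n\to0$. Hence $\bar w_n=O_P(1)$, and a Taylor expansion of $b(\hat\theta)$ proves the lemma.

Write $d_n(w)=n^{1/2}\{b(\theta)-b(\theta_0)\}$ and $\pi_n(w)=\pi(\theta)$, with $\pi_n=0$ when $\theta\notin\Theta$. The posterior density of $w$ is proportional to $\pi_nA_n$, where
$$A_n(w)=P_\theta\{|d_n(w)+\xi-x_n|\le c_n\}.$$

*Case $c<\infty$.* We have
$$c_n^{-k_\eta}A_n(w)=\int_{|U|\le1}f_{n,\theta}\{x_n-d_n(w)-c_nU\}\,dU.$$
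Since $|d_n(w)|\ge\gamma_0|w|$, dominated convergence shows that $\bar w_n$ tends to the mean of $w$ under the joint density proportional to $\varphi_V(x-Bw-cU)\,1(|U|\le1)$.

Given $U$, the vector $x-Bw-cU$ is distributed as a $N(0,V)$ vector conditioned to have projection $\rho-cPU$ on $L$. Its mean is therefore $V\Sigma^+(\rho-cPU)$. The marginal density of $U$ on the ball is proportional to the $N(\rho,\Sigma)$ density at $cPU$. The fibre over $PU$ is a centred $k$-dimensional ball, with volume proportional to $(1-|PU|^2)^{k/2}$. Thus $E(cU)=E(cPU)=a(x,c)$, which gives (2).

*Case $c=\infty$.* Put $w_n^0=B^\top x_n$, and write $w=w_n^0+(c_n+s)e$ with $|e|=1$ and $s>-c_n$. Let $M=\max(2,2/\gamma_0)$. On $|w|\le Mc_n$ we have $d_n(w)=Bw+o(1)$ uniformly, so
$$|d_n(w)-x_n|=c_n+s+O(1).$$
On $|w|>Mc_n$ we have $s>0$ and $|d_n(w)-x_n|\ge c_n+\gamma_0s/2-O(1)$. By Assumption 2, wherever $\pi_n>0$,
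$$|A_n(w)-1(s\le0)|\le C(1+|s|)^{-k-2}. \tag{3}$$

For fixed $(s,e)$ and bounded $\xi$,
$$|d_n(w)+\xi-x_n|-c_n=s+(Be)^\top\xi+o(1).$$
Hence $A_n(w)\to\Phi(-s/\sigma_e)$, where $\sigma_e^2=e^\top B^\top VBe$. In polar coordinates,
$$c_n^{-k}\!\int(w-w_n^0)\pi_nA_n\,dw=c_n^{-k}\!\int_{s\le0}(w-w_n^0)\pi_n\,dw+\iint e\Big(1+\frac s{c_n}\Big)^k\pi_n\{A_n-1(s\le0)\}\,ds\,de .$$
The first term is $O(c_n^2n^{-1/2})=o(1)$, because $\pi$ is Lipschitz near $\theta_0$. The second tends to zero by (3) and dominated convergence, since $\int\{\Phi(-s/\sigma_e)-1(s\le0)\}\,ds=0$.

The same decomposition shows that $c_n^{-k}\int\pi_nA_n\,dw$ has a positive limit. Thus $\bar w_n-w_n^0\to0$, which is (2). ∎

**Lemma 2.** *For all $x$ and all $c\in[0,\infty]$, the vectors $a=a(x,c)$ and $g=g(x,c)$ satisfy $|a|\le\min(c,|x|)$,*
$$S(g)\le J_L(x), \tag{4}$$
*and*
$$g^\top V^{-1}g=J_L(x)+a^\top(V^{-1}-\Sigma^+)a. \tag{5}$$
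*The last term lies between $0$ and $|a|^2\|V^{-1}\|$, and vanishes exactly when $V^{-1}a\in L$.*

*Proof.* Put $u=\rho-a$. Expanding $g=V\Sigma^+u+a$ gives (5). The claims about its last term follow from the standard identity
$$V^{-1}-\Sigma^+=V^{-1}B(B^\top V^{-1}B)^{-1}B^\top V^{-1}.$$
For $c=\infty$, inequality (4) is the Cauchy–Schwarz inequality $|\rho|^4\le(\rho^\top\Sigma\rho)(\rho^\top\Sigma^+\rho)$. For $c=0$, it follows from $S(g)\le g^\top V^{-1}g$ and (5). If $\rho=0$, then $a=g=0$. We may therefore assume that $0<c<\infty$ and $\rho\ne0$.

*Step 1: one shrinkage function for all coordinates.* Use an orthonormal basis of $L$ in which $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_q)$. Define
$$M_\sigma h(s)=E\,h(s+\sigma\chi^2_2).$$
For bounded measurable $h$, we have $E\{X_ih(X_i^2)\}=\rho_iE\{M_{\sigma_i}h(X_i^2)\}$. This is a familiar noncentral chi-squared identity (Bock, 1975); it can be checked on $h(s)=e^{-\tau s}$ and extended by uniqueness of Laplace transforms. Conditioning on the other coordinates gives $u_i=t(\sigma_i)\rho_i$, where
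$$t(\sigma)=1-\frac{E\,M_\sigma f(|X|^2)}{E\,f(|X|^2)}. \tag{6}$$
The function $t$ is increasing and takes values in $(0,1)$. In particular, $|a|\le|\rho|\le|x|$.

*Step 2: the growth of $t$.* Let $f_1(s)=-2f'(s)=k(c^2-s)^{k/2-1}1(s<c^2)$. Integration by parts against the exponential law gives $f-M_\sigma f=\sigma M_\sigma f_1$, so
$$\frac{t(\sigma)}\sigma=\frac{E\,M_\sigma f_1(|X|^2)}{E\,f(|X|^2)}.$$

We claim that $M_\sigma f_1\le2f_1$. For $k\ge2$ this holds because $f_1$ is nonincreasing. For $k=1$, let $A=c^2-s>0$, and let $p$ be the decreasing density of $\sigma\chi^2_2$. Chebyshev's integral inequality gives
$$\int_0^A(A-v)^{-1/2}p(v)\,dv\le\frac1A\int_0^A(A-v)^{-1/2}dv\int_0^Ap(v)\,dv\le2A^{-1/2}.$$
Both sides of the claim vanish for $s\ge c^2$, so it holds everywhere.

For $\sigma<\sigma'$, a comparison of Laplace transforms shows that
$$M_{\sigma'}=(\sigma/\sigma')M_\sigma+(1-\sigma/\sigma')M_\sigma M_{\sigma'}.$$
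Therefore $M_{\sigma'}f_1\le(2-\sigma/\sigma')M_\sigma f_1$, and so
$$\frac{t(\sigma)+t(\sigma')}{\sigma'}\le\frac{2t(\sigma)}\sigma\qquad(\sigma<\sigma'). \tag{7}$$

*Step 3: averaging over coordinates.* Write $t_i=t(\sigma_i)$ and $\bar t=\sum_i\rho_i^2t_i/|\rho|^2$. If $t_i<\bar t<t_j$, then $\sigma_i<\sigma_j$, and (7) gives
$$\frac{t_i+\bar t}{\sigma_i}-\frac{t_j+\bar t}{\sigma_j}=\Big(\frac{2t_i}{\sigma_i}-\frac{t_i+t_j}{\sigma_j}\Big)+(\bar t-t_i)\Big(\frac1{\sigma_i}-\frac1{\sigma_j}\Big)\ge0 .$$
There is thus a number $\gamma$ such that $(t_i-\bar t)\{(t_i+\bar t)/\sigma_i-\gamma\}\le0$ for every $i$. Multiply by $\rho_i^2$ and sum. The term in $\gamma$ vanishes, leaving
$$u^\top\Sigma^+u\le\bar t^{\,2}J_L(x).$$

Finally, $g-\rho=V\Sigma^+u-u$ is orthogonal to $L$. Hence
$$g^\top V\Sigma^+u=\rho^\top u+|g-\rho|^2=\bar t\,|\rho|^2+|g-\rho|^2\ge\bar t\,|g|^2 .$$
The Cauchy–Schwarz inequality in the inner product defined by $V$ now gives
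$$\bar t^{\,2}|g|^4\le(g^\top Vg)(u^\top\Sigma^+u)\le\bar t^{\,2}(g^\top Vg)J_L(x),$$
which is (4). ∎

*Proof of Proposition 1.* By Lemmas 1 and 2, $\mathcal J_n$ converges in law to the right side of (5) at $x=Z$. If $V$ preserves the range of $B$, it preserves $L$, and the last term of (5) vanishes.

Otherwise, some eigenvector $e\in L$ of $\Sigma$ has $V^{-1}e\notin L$. Choose a multiple $x$ of $e$ with $J_L(x)=\chi^2_q(1-\alpha)$. By (6), or directly if $c=\infty$, the vector $a(x,c)$ is a nonzero multiple of $e$. The last term of (5) is then positive at $x$. By continuity, there is a nonempty open set on which $J_L$ is below the critical value and (5) is above it. The limiting rejection region is open, and contains both this set and the oracle rejection region. The portmanteau theorem completes the proof. ∎

*Proof of Theorem 1.* Let $g_n=g(Z_n,c_n)$, which is $O_P(1)$. By Lemma 1, $\mathcal J_n=g_n^\top V^{-1}g_n+o_P(1)$, and the first term of $\mathcal T_n$ is $S(g_n)+o_P(1)$. Kantorovich's inequality states that $(r^\top Vr)(r^\top V^{-1}r)\le K|r|^4$. Together with Lemma 2, it gives
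$$\mathcal J_n^*\le g_n^\top V^{-1}g_n\le KS(g_n)\le K\mathcal J_n^* .$$
Put $a_n=a(Z_n,c_n)$. Since $|a_n|\le\min(c_n,|Z_n|)$, equation (5) also gives
$$\mathcal J_n-c_n^2\|\hat V^{-1}\|\le\mathcal J_n^*+|a_n|^2(\|V^{-1}\|-\|\hat V^{-1}\|)+o_P(1)=\mathcal J_n^*+o_P(1).$$
These two displays prove the stated bounds.

In case (i), the second term of $\mathcal T_n$ is $\mathcal J_n^*+o_P(1)$. In case (ii), $K=1$. In case (iii), $g_n=PZ_n+o_P(1)$, and $S=J_L$ on the line $L$. ∎

*Proof of Corollary 1.* The size bound follows from Theorem 1. Under the stated alternative, $|R_n|^2/n$ is bounded away from zero in probability, and $\mathcal T_n\ge|R_n|^2/\|\hat V\|$. ∎

### A.3 Proofs for Section 4

We use two standard facts. The first concerns images of measures; see Bogachev (2010, Chapter 9) for more general versions.

**Lemma 3.** *Let $Y$ have a density on a smooth manifold, and let $F$ be a smooth map into $\mathbb R^m$ such that $F(Y)$ has a Lebesgue density. Suppose the continuously differentiable maps $F_n$ converge to $F$ locally uniformly, together with their first derivatives. Then the law of $F_n(Y)$ converges to that of $F(Y)$ in total variation.*

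*Proof.* By Sard's theorem, $F$ has rank $m$ at $Y$ almost surely. Near a point of rank $m$, append coordinate functions to make $F$ a diffeomorphism. On a small ball, the same completion of $F_n$ is a diffeomorphism for large $n$. For a continuous density compactly supported in that ball, the image densities converge in $L^1$, by the change of variables formula and Scheffé's lemma. The density of $Y$ is an $L^1$ limit of finite mixtures of such densities. ∎

The second fact is the simplest Blaschke–Petkantschin formula. Suppose $L$ has density $\omega$ with respect to the uniform law on $q$-dimensional subspaces. If a random vector has conditional density $h_L$ on $L$, then its Lebesgue density in $\mathbb R^{k+q}$ is
$$p(r)=C_0|r|^{-k}E_r\{\omega(L)h_L(r)\}. \tag{8}$$
Here $E_r$ is the uniform average over subspaces containing $r$, and $C_0$ depends only on $(k,q)$. To verify (8), use polar coordinates in $L$ and in $\mathbb R^{k+q}$. Drawing a uniform $L$ and then a uniform direction in it is equivalent to drawing a uniform direction and then a uniform $L$ containing it.

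**Lemma 4.** *Suppose (1) holds. Let $p_0$ and $p_1$ be the densities of $PZ$ under two mixtures, the first having $\lambda=0$. For every $\Gamma>0$, every plug-in test of level $\alpha$ satisfies, under the second mixture,*
$$\limsup_n\ (\text{average power})\le\Gamma\alpha+\int(p_1-\Gamma p_0)_+ .$$

*Proof.* In $\mathcal G(V)$, the vector $Z=Z_n$ is exactly $N(\lambda,V)$. Under either mixture, $Y=(\theta_0,\mu,B,Z)$ has a density on its natural manifold. Put $r_n=n^{1/2}\{\eta(y)-b(\hat\theta)\}$. We claim that
$$\{\hat\theta,\eta(y),r_n\}\to(\theta_0,\mu,PZ) \tag{9}$$
as functions of $Y$, locally uniformly together with first derivatives.

First replace the prior by Lebesgue measure on $\mathbb R^k$. The calculation for finite $c$ in Lemma 1 is then exact, and
$$r_n=g(Z,c_n),\qquad \hat\theta=\theta_0+n^{-1/2}B^\top(Z-r_n),\qquad\eta(y)=\mu+n^{-1/2}Z .$$
In a local smooth orthonormal frame of $L$, the vector $a(Z,c_n)$ is a ratio of Gaussian integrals with weight $(1-|X|^2/c_n^2)_+^{k/2}$. Only the Gaussian density depends on $(B,Z)$, and the weight tends boundedly to one. Differentiating under the integral proves (9) for the flat prior.

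Now restore the restriction to $\Theta$. The posterior weight of $\theta$ is
$$\int_{|x|\le c_n}\varphi_V\{Z-n^{1/2}B(\theta-\theta_0)-x\}\,dx.$$
Outside $\Theta$ we have $|\theta-\theta_0|\ge1$. There, for large $n$ and bounded $Z$, the weight and its first derivatives in $Y$ are at most $\exp(-n|\theta-\theta_0|^2/C)$. Its total integral is at least $n^{-k/2}/C$, and the flat-prior integrals and their derivatives are polynomially bounded in $n$. The restriction therefore changes $\hat\theta$, $r_n$ and their first derivatives by exponentially small amounts. This proves (9).

By (8) and Lemma 3, the laws in (9) converge in total variation. Given $\{\hat\theta,\eta(y),r_n\}$, the law of everything the test observes is free of $(\theta_0,\mu,B,\lambda)$. Indeed, $\eta(y)$ is sufficient for $y$, and the simulations have mean $\eta(y)-n^{-1/2}r_n$ and known covariance.

Let $\psi_n\{\hat\theta,\eta(y),r_n\}$ be the conditional rejection probability. Let $\bar\psi_n(r)\in[0,1]$ be its average over the first two arguments, under the uniform law of $(\theta_0,\mu)$. The average size and average power are then $\int\bar\psi_np_0+o(1)$ and $\int\bar\psi_np_1+o(1)$. By Fatou's lemma, the first has upper limit at most $\alpha$. The result follows from $\int\bar\psi_n(p_1-\Gamma p_0)\le\int(p_1-\Gamma p_0)_+$. ∎

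*Proof of Theorem 3.* We compare the test with a likelihood threshold, in the manner of Hoeffding (1965). Take the null mixture in which $L$ is uniform.

Fix $r\ne0$, and let $w$ be the component of $Vr$ orthogonal to $r$. Since $k\ge1$, some $q$-dimensional subspace $L_r$ contains $r$ and is orthogonal to $w$. For this subspace, $r$ is an eigenvector of $\Sigma$ with eigenvalue $r^\top Vr/|r|^2$. Hence
$$J_{L_r}(r)=S(r).$$

The map $L\mapsto\Sigma^+$ is smooth on a compact manifold, and so is Lipschitz. Thus $J_L(r)\le S(r)+C$ whenever $L$ is within distance $(1+|r|^2)^{-1}$ of $L_r$. The subspaces containing $r$ form a Grassmannian of dimension $\nu=k(q-1)$. Formula (8) therefore gives
$$p_0(r)\ge C^{-1}|r|^{-k}(1+|r|^2)^{-\nu}e^{-S(r)/2}.$$
Under the alternative mixture, the conditional density of $PZ$ on $L$ is bounded uniformly in $\lambda$. Hence $p_1(r)\le CD|r|^{-k}$.

Set $\tau=2\ell-2(\nu+1)\log\ell$, which is positive for small $\alpha$. On $\{S\le\tau\}$ we have $|r|^2\le\|V\|\tau$. On this set, therefore, $p_1\le\Gamma p_0$ with $\Gamma=CD(1+\tau)^\nu e^{\tau/2}$. Since $\Gamma\alpha\le CD/\ell$, Lemma 4 gives
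$$\limsup_n\ (\text{average power})\le CD/\ell+\mathrm{pr}\{S(PZ)>\tau\}. \tag{10}$$

It remains to move the threshold. Uniformly in $L$, $\lambda$, $x\ge0$ and $\delta\in(0,1]$, we claim that
$$\mathrm{pr}\{x<S(PZ)^{1/2}\le x+\delta\mid L,\lambda\}\le C\delta. \tag{11}$$
The density of $PZ$ on $L$ is at most $C\exp(-|r-P\lambda|)$. By homogeneity, the event in (11) meets each ray $\{se:s>0\}$ in an interval of length at most $\|V\|^{1/2}\delta$. On that interval, the function $s^{q-1}\exp(-|se-P\lambda|)$ is at most $C$ times its minimum over the following unit interval. Its integral over the interval is thus at most $C\delta$ times its integral over the ray. Integrating over unit vectors $e\in L$ proves (11).

Since $\chi^2_q(1-\alpha)=2\ell+O(\log\ell)$, its square root differs from $\tau^{1/2}$ by $O(\ell^{-1/2}\log\ell)$. Combining (10) and (11) proves the bound. Finally, under (1), Lemma 1 shows that $\mathcal T_n$ converges in law to $S(PZ)$, which has no positive atoms by (11). ∎

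*Proof of Theorem 2.* By Theorem 1, the lower limiting power of $\mathcal T_n$ at noncentrality $\Lambda$ is at least $\Phi[\Lambda^{1/2}-\{K\chi^2_q(1-\alpha)\}^{1/2}]$. Hence
$$\Lambda^*\le\big[\{K\chi^2_q(1-\alpha)\}^{1/2}+|\Phi^{-1}(\beta)|\big]^2 .$$
This gives both upper bounds, because $1\le K\le\kappa$ and $\Lambda^\circ\sim2\ell$ as $\alpha\to0$.

For the lower bounds, suppose a mixture is supported on $\{J_L(\lambda)\ge\Lambda\}$, and that every plug-in test of level $\alpha$ has upper limiting average power below $\beta$ under it. Then $\Lambda^*\ge\Lambda$, by Fatou's lemma. We construct such mixtures.

*Part (i).* Let $e_+$ and $e_-$ be orthonormal eigenvectors of $V$ for its largest and smallest eigenvalues. Since $q\ge2$, some $q$-dimensional subspace $L_*$ contains both. For $\lambda_*=e_++e_-$,
$$J_{L_*}(\lambda_*)=\lambda_*^\top V^{-1}\lambda_*=KS(\lambda_*).$$
Fix $\delta\in(0,1)$. Draw $L$ uniformly from a neighbourhood of $L_*$ on which $P\lambda_*\ne0$ and $J_L(P\lambda_*)\ge(1-\delta)KS(P\lambda_*)$. The density bound $D$ does not depend on $\alpha$. Let $\lambda$ be the positive multiple of $P\lambda_*$ with $S(\lambda)=2(1-\delta)\ell$. Then $J_L(\lambda)\ge2(1-\delta)^2K\ell$.

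The function $S^{1/2}$ is Lipschitz, being homogeneous of degree one and smooth away from the origin. Thus, as $\alpha\to0$,
$$S(PZ)^{1/2}=\{2(1-\delta)\ell\}^{1/2}+O_P(1),$$
and the bound in Theorem 3 tends to zero. It follows that $\Lambda^*\ge2(1-\delta)^2K\ell$ for all small $\alpha$. Letting $\delta\to0$ proves (i).

*Part (ii).* Put $\delta=(\beta-\alpha)/4$. We first construct two nearly equal laws of $PZ$. This construction is invariant to scale, so take $\|V\|=1$.

Since $k_\eta\ge3$, we can work in the span of three eigenvectors on which $V=\mathrm{diag}(1,v,\kappa^{-1})$, with $v\in[0,1]$. Write the noise as $\zeta=(\zeta_1,v^{1/2}\zeta_2,\kappa^{-1/2}\zeta_3)^\top$, with independent standard normal $\zeta_i$. Independently, let $\gamma$ be a uniform angle, and let $s$ have a symmetric law with $\log|s|$ uniform on $[0,M]$. Put
$$m=(\cos\gamma,\sin\gamma,0)^\top,\qquad m'=(-\sin\gamma,\cos\gamma,0)^\top,\qquad e=(0,0,1)^\top .$$
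For a small $x>0$, compare
$$\text{null: }L=\mathrm{span}(m',\,e+xsm),\ \lambda=0;\qquad\text{alternative: }L=\mathrm{span}(m',e),\ \lambda=xse .$$
The alternative has $J_L(\lambda)=\kappa x^2s^2\ge\kappa x^2$.

Divide the third coordinate of $PZ$ by $x$, and put $h=x^{-1}\kappa^{-1/2}$. The resulting vectors are
$$F_0=(\zeta^\top m')m'+\frac{h\zeta_3+s\,\zeta^\top m}{1+x^2s^2}\,(e+x^2sm),\qquad F_1=(\zeta^\top m')m'+(h\zeta_3+s)e .$$
Both are smooth jointly in $(\gamma,s,\zeta_1,\zeta_2,\zeta_3)$ and $(x,h,v^{1/2})$.

At $x=h=0$, their first two coordinates agree, and their third coordinates are $s\,\zeta^\top m$ and $s$. Both vectors then have densities in $\mathbb R^3$, for every $v\in[0,1]$. Conditioning on $(\gamma,\zeta)$ bounds their total variation distance by
$$M^{-1}E\big|\log|\zeta^\top m|\big|.$$
Given $\gamma$, the variable $\zeta^\top m$ is centred normal with standard deviation in $[|\cos\gamma|,1]$. The expectation is therefore bounded by an absolute constant. Fix $M$ so that the distance is at most $\delta/2$.

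By Lemma 3 and compactness of $[0,1]$, there is an $x_0>0$, depending only on $\delta$, such that the distance is at most $\delta$ for all $v$ and all $x,h\le x_0$. Take $x=x_0$, and suppose that $\kappa\ge x_0^{-4}$, so that $h\le x_0$. In higher dimensions, add the same $q-2$ further eigenvectors of $V$ to both subspaces. This appends independent coordinates with a common law and does not change the distance.

To obtain mixtures in our sense, replace $(L,\lambda)$ by $(OL,O\lambda)$, where $O$ is an independent rotation, uniform on a small neighbourhood of the identity. The subspace $OL$ has a density, and the residual becomes $OP(O^\top\zeta+\lambda)$, where now $\zeta\sim N(0,V)$. Choose the neighbourhood so that $O^\top VO\le2V$ and $N(0,O^\top VO)$ is within $\delta$ of $N(0,V)$ in total variation.

The two residual laws are then within $3\delta$ of each other, and the alternative has noncentrality at least $\kappa x_0^2/2$. Lemma 4 with $\Gamma=1$ bounds the limiting average power by $\alpha+3\delta<\beta$. Hence $\Lambda^*\ge\kappa x_0^2/2$ whenever $\kappa\ge x_0^{-4}$.

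For smaller $\kappa$, fix any model and take $\lambda=Vu$ with $u\in L$, so that $J_L(\lambda)=\lambda^\top V^{-1}\lambda$. By Pinsker's inequality, the null and alternative laws of $y$ are within $J_L(\lambda)^{1/2}/2$ in total variation. The simulator is the same under both, so $\Lambda^*\ge4(\beta-\alpha)^2$. Part (ii) follows with $C_1=\min\{x_0^2/2,\ 4(\beta-\alpha)^2x_0^4\}$. ∎
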